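# When Is a Logarithmic Coil Best on Average?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ship searches a line for a target that is uniformly distributed on $[-X,X]$, with $X$ unknown. Finch & Zhu found that logarithmic coils (geometric zigzags) can hold the mean ratio of travel to distance at or below $4.8131\ldots$ for every $X$, or bring it down to $4.0089\ldots$ for favorable $X$. We prove that no path improves the first constant. The second can be improved, and its best value over all paths lies between $3.93$ and $3.94$. More generally, a coil minimizes the mean ratio at the worst scale whenever the target is symmetric and the logarithm of its distance has a Pólya frequency density. This covers the normal, Laplace and Cauchy laws. We also construct a symmetric unimodal law for which no coil is optimal.

&nbsp;

A ship in a fogbound canal is looking for a landing. The captain regards all positions within distance $X$ as equally likely, but has no idea what $X$ is. If $\delta(x)$ is the time at which the ship, sailing at unit speed, first reaches $x$, then its mean ratio is
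$$I(X)=\frac1{2X}\int_{-X}^{X}\frac{\delta(x)}{|x|}\,dx .$$
How small can this be kept?

Finch & Zhu [1] introduced $I$ as a one-dimensional min-mean version of the search for a shoreline. They evaluated it for the *logarithmic coil* that turns at the points $(-\gamma)^k$, $k\in\mathbb Z$. There $I$ oscillates between
$$1+\frac{\gamma(\gamma+1)}{(\gamma-1)^2}\ln\gamma\qquad\text{and}\qquad 1+\frac1e\,\frac{\gamma+1}{\gamma-1}\,\gamma^{\gamma/(\gamma-1)},$$
whose least values are $4.0089813375\ldots$ and $4.8131558458\ldots$ respectively. They offered this pair as their solution, and left open how it compares with the mixed strategy of Beck & Newman [2, 3], whose expected ratio is $4.5911\ldots$ for every target.

We remove the restriction to coils. Call $\limsup_{X\to\infty}I(X)$ the *upper value* of a path and $\liminf_{X\to\infty}I(X)$ its *lower value*. The best earlier bound we know for the upper value of an arbitrary path is $4.5911\ldots$, which comes from averaging over scales. We show that the exact optimum is $4.8131\ldots$ (Corollary 6). For the lower value, coils are not best, and the optimum is $3.93\ldots$ (Theorem 8).

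Our main result, Theorem 5, treats targets whose law has a known shape and an unknown scale. For a class of symmetric shapes that includes the uniform, triangular, normal, Laplace, Cauchy and Student laws, it determines the least upper value of a single path, and of an equally weighted mixture of any given number of paths. Coils attain it. Some hypothesis on the shape is needed, since symmetry and unimodality do not suffice (Theorem 7).

For worst-case criteria, the optimality of geometric sequences is usually deduced from a theorem of Gal [4]. Krizanc [5] recently found the exact worst-case ratio for a given number of random bits, and Temerev [6] has given a computer-assisted proof of the planar min-max spiral conjecture. When the scale is known, we are in the classical linear search problem; see [4, 7]. Closest in spirit is the work of Guo, Wu & Yiu [8] on averaged ratios, including their lower limits, in contract scheduling.

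Our argument rests on a link with approximation theory. In logarithmic coordinates, the turning points of a path become the nodes of a quadrature formula, and a coil becomes the rectangle rule. We do not know whether coils remain optimal when the logarithm of the distance merely has a log-concave density.

## 1. Linear Setting: Arbitrary Paths

A *path* is a 1-Lipschitz map of $[0,\infty)$ onto $\mathbb R$ that starts at $0$. Let $(x_k)_{k\in\mathbb Z}$ be positive, increasing and unbounded, with $\sum_{k<0}x_k<\infty$. The *zigzag* with amplitudes $x_k$ moves at unit speed and turns at the points $(-1)^kx_k$. It is a *coil* if $x_{k+1}/x_k$ is a constant $\gamma$.

A *shape* is a random variable $Y$ with an even density. Define
$$I_Y(X)=\mathbb E\,\frac{\delta(XY)}{|XY|},$$
so that $I_Y=I$ when $Y$ is uniform on $[-1,1]$. Upper and lower values are defined as before.

The device of sorting turning points, used next, appears also in [5] and [9, Lemma 5].

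**Lemma 1.** *For every path there is a nondecreasing, unbounded sequence of positive numbers $x_k$ such that*
$$\frac{\delta(x)+\delta(-x)}2\ \ge\ x+\sum_{x_k<x}(x_k+x_{k+1})\qquad(x>0).$$
*Either $k$ runs over $\mathbb Z$ and $x_k\to0$ as $k\to-\infty$, or $k$ runs over the positive integers and $\delta$ is bounded away from zero on one open half line. For a zigzag and its amplitudes, equality holds.*

**Proof of Lemma 1.** For $x\ne0$, call $\delta(x)$ a discovery time and give it the sign of $x$. Once a point $x_*\neq 0$ has been discovered, discoveries of opposite signs are at least $|x_*|$ apart in time. Hence the discovery times fall into consecutive blocks of alternating sign, indexed by $\mathbb Z$ or by the positive integers.

Let $z_j$ be the greatest distance discovered in block $j$. Then $z_j<z_{j+2}$ and $z_j\to\infty$, and a point $x$ discovered in block $k$ satisfies
$$\delta(x)\ge|x|+2\sum_{j<k}z_j .$$
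These sums are therefore finite, and the $z_j$ have a nondecreasing rearrangement $(x_k)$. If there is a first block, then $\delta\ge2z_1$ on the opposite half line.

Let the two points $\pm x$ be discovered in blocks $i<l$. The terms $z_j<x$ are those with $j<i$, together with $z_{i+1},z_{i+3},\dots,z_{l-2}$. Each of the latter is smaller than its successor. Thus
$$\frac{\delta(x)+\delta(-x)}2-x\ \ge\ 2\sum_{j<i}z_j+\sum_{i\le j<l}z_j\ \ge\ 2\sum_{z_j<x}z_j+\min_{z_j\ge x}z_j\ \ge\ \sum_{x_k<x}(x_k+x_{k+1}).$$
For a zigzag, $l=i+1$ and every step is an equality. ∎

Throughout, $E,E_1,E_2,\dots$ are standard exponential variables and $G$ is standard normal, all independent of each other and of $Y$. We write $\Delta_y$ for the unit mass at $y$. Put $Z=-\ln|Y|$, and let
$$K(t)=\mathbb E\left[e^{Z-t};\,Z<t\right]$$
be the density of $Z+E$. It is continuous, and $e^tK(t)$ is nondecreasing. With $y_k=\ln x_k$, Lemma 1 gives
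$$I_Y(e^u)\ \ge\ 1+(K*\sigma)(u),\qquad \sigma=\sum_k\left(1+e^{y_{k+1}-y_k}\right)\Delta_{y_k},\tag{1}$$
with equality for zigzags. For any positive measure $\sigma$ we also have
$$(K*\sigma)(u)=\mathbb E\,\rho_\sigma(u-Z),\qquad \rho_\sigma(u)=\int_{y<u}e^{y-u}\,d\sigma(y).\tag{2}$$
Define
$$M(d)=\max_u\sum_{j\in\mathbb Z}K(u-jd).$$
The sum has mean $1/d$, and (2) bounds it above, so $1/d\le M(d)\le1/(1-e^{-d})$. By (1), a coil with $\gamma=e^d$ has upper value $1+(1+e^d)M(d)$.

Call $Y$ a **Pólya shape** if $\ln|Y|$ is a limit in distribution of variables $b+\beta_1E_1+\dots+\beta_mE_m$ with real coefficients. The class of such limits is closed under limits, affine maps and independent sums, and it contains $G$. By Schoenberg's theorem [10], every Pólya frequency density is the density of some $b+\varepsilon G+\sum\beta_i(E_i-1)$ with $\sum\beta_i^2<\infty$. All these densities therefore belong to the class.

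Examples can be checked directly. If $U$ is uniform on $[0,1]$, then $-\ln U$ is exponential. A gamma variable $\Gamma_a$ has the law of $U^{1/a}\Gamma_{a+1}$. Iterating this, and using $\Gamma_{a+n}/n\to1$, puts $\ln\Gamma_a$ in the class. Hence the following are Pólya shapes (all factors are independent).

| Shape | Distance from the origin, up to scale |
|---|---|
| uniform | $U$ |
| triangular | $U_1U_2^{1/2}$ |
| normal | $\Gamma_{1/2}^{1/2}$ |
| Laplace | $\Gamma_1$ |
| Student with $\nu$ degrees of freedom (Cauchy if $\nu=1$) | $(\Gamma_{1/2}/\Gamma'_{\nu/2})^{1/2}$ |

## 2. Circular Setting: Min-Max

In this section, functions and measures other than kernels have period $L$, and all counts are per period. Measures consist of finitely many atoms per period, and $|\sigma|$ is the mass per period of a positive measure $\sigma$. Let $S$ count sign changes around the circle $\mathbb R/L\mathbb Z$, ignoring zeros. Let $N$ count the zeros of an analytic function, a zero of order $r$ being counted $\min(r,3)$ times.

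Call a kernel $H$ *regular* if it is the density of $b+\varepsilon G+\beta_1E_1+\dots+\beta_mE_m$, where $\varepsilon>0$, $m\ge3$ and no $\beta_i$ vanishes. The reflection $\check H(t)=H(-t)$ is then regular too. The Fourier transform of $H$ has Gaussian decay and no real zeros. So $H*\sigma$ is analytic, determines $\sigma$, and is nonconstant when $\sigma\neq0$.

We need three lemmas.

**Lemma 2.** *Let $H$ be regular and $\sigma\ne0$. Then $N(H*\sigma)\le S(\sigma)$. If $\sigma$ is positive with $n$ atoms, then $N(H*\sigma-1)\le2n$.*

**Lemma 3.** *Let $\sigma\ne\sigma_0$ be nonzero positive measures. Let $f\ne f_0$ be analytic functions, both at most $1$, that equal $1$ exactly on the supports of $\sigma$ and $\sigma_0$ respectively. Then*
$$S(\sigma-\sigma_0)\le N(f-f_0).$$
*The inequality is strict if, in the union of the supports, some common atom has an atom of $\sigma$ as its left neighbor and an atom of $\sigma_0$ as its right neighbor.*

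**Lemma 4.** *Let $Y$ be a Pólya shape and $L=nd$. Every positive measure $\sigma$ with at most $n$ atoms satisfies*
$$\max_u\,(K*\sigma)(u)\ \ge\ \frac{|\sigma|}{n}\,M(d).$$

Lemma 2 is the classical variation diminishing property [10, 11]. Lemma 4 is a one-sided relative of theorems on the optimality of the rectangle rule, due to Motornyi, Zhensykbaev, Nguyen Thi Thieu Hoa and Babenko [12–15]. The method of counting zeros of an extremal function and its dual comes from that literature. We give complete proofs of the forms needed here.

**Proof of Lemma 2.** If $f$ is continuous and $g(u)=\mathbb E f(u-\beta E)$, then
$$f=g+\beta g'=\beta e^{-u/\beta}\left(e^{u/\beta}g\right)'.\tag{3}$$
The mean value theorem gives $S(g)\le S(f)$. A bound on $S$ survives pointwise limits. By the central limit theorem, therefore, normal averaging does not increase $S$ either.

Replace each atom of $\sigma$ by a narrow triangular bump of the same mass. The resulting function has $s=S(\sigma)$ sign changes. For the second assertion, subtract $1$ from it, which leaves at most $s=2n$ sign changes. Convolve with all the factors of $H$ except three exponential ones, and let the bumps shrink. The limit $h_0$ is analytic, is not identically zero, and has $S(h_0)\le s$.

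Restore the three factors one at a time to obtain $h_1,h_2,h_3$. Let $N_j$ count zeros with multiplicity capped at $j$. By (3), $h_0$ changes sign between consecutive zeros of $h_1$, so $N_1(h_1)\le s$. Also by (3), a zero of $h_{j+1}$ of order $r$ is a zero of $h_j$ of order $r-1$, and $h_j$ vanishes again before the next zero of $h_{j+1}$. Hence $N_3(h_3)\le N_2(h_2)\le N_1(h_1)\le s$. ∎

**Proof of Lemma 3.** Label a point $+$ if it is an atom of $\sigma$ only, and $-$ if it is an atom of $\sigma_0$ only. At a labeled point, both $\sigma-\sigma_0$ and $f-f_0$ have the sign of the label. At a common atom, $f-f_0$ has a zero of order at least two. If no point is labeled, then $N(f-f_0)$ is at least twice the number of atoms, and strict inequality follows.

Otherwise, cut the circle at the labeled points. Consider an arc containing $k$ common atoms. Put $\epsilon=1$ if its end labels differ and $\epsilon=0$ if they agree. The arc contributes at least $2k+\epsilon$ to $N(f-f_0)$, because a sign change requires either another zero or a zero of order at least three. It contributes $\epsilon$ to $S(\sigma-\sigma_0)$ if $k=0$, and at most $k+1$ if $k\ge1$.

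This proves the inequality. Equality requires $(k,\epsilon)=(1,0)$ whenever $k\ge1$. In other words, every common atom must have two neighbors with the same label, and the additional hypothesis excludes this. ∎

**Proof of Lemma 4.** We first prove the statement with a regular kernel $H$ in place of $K$, and with $M=M(d)$ defined from $H$. Work on the circle, and let $h>0$ be the periodization of $H$.

*An extremal measure.* Among positive measures with at most $n$ atoms and $H*\sigma\le1$, choose one of greatest mass. It exists by compactness, since $|\sigma|=\int_0^L H*\sigma\le L$. We must show that $|\sigma|=n/M$.

Write $\sigma=\sum_{i=1}^ma_i\Delta_{y_i}$, with $a_i>0$, the $y_i$ distinct and in cyclic order, and $1\le m\le n$. Put $F=H*\sigma$ and $Q=\{F=1\}$. Since $F$ is nonconstant, $|\sigma|<L$. By Lemma 2, $Q$ has at most $m$ points. The vectors
$$\big(h(u-y_i),\,h'(u-y_i)\big)_{i=1}^m\in\mathbb R^{2m},\qquad u\in Q,\tag{4}$$
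are linearly independent. Indeed, a dependence would be a signed measure $\nu\ne0$ on $Q$ with $2m\le N(\check H*\nu)\le S(\nu)\le m$.

Let $\lambda_i,\mu_i,z$ be real and $r\ge0$, with $r=0$ if $m=n$. Put
$$D(u)=\sum_i\big[\lambda_ih(u-y_i)+\mu_ih'(u-y_i)\big]+r\,h(u-z).$$
Then
$$D\le0\text{ on }Q\quad\Longrightarrow\quad\sum_i\lambda_i+r\le0.\tag{5}$$
If not, decrease $\lambda_1$ slightly, so that $D<0$ on $Q$ while the sum stays positive. The measure
$$\sum_i(a_i+t\lambda_i)\Delta_{y_i-t\mu_i/a_i}+tr\Delta_z$$
has convolution $F+tD+O(t^2)\le1$ for small $t>0$. Its mass exceeds $|\sigma|$, a contradiction.

*The dual measure.* By (5) with $r=0$ and Farkas' lemma, there is a positive measure $\nu$ on $Q$ such that $f=\check H*\nu$ satisfies $f(y_i)=1$ and $f'(y_i)=0$ for all $i$. Moreover,
$$\int_0^Lf=|\nu|=\int F\,d\nu=\int f\,d\sigma=|\sigma|<L .$$
Lemma 2 gives $2m\le N(f-1)\le2\,\#\operatorname{supp}\nu\le2m$. Hence $\operatorname{supp}\nu=Q$, and the zeros of $f-1$ are just the $y_i$, each of order two. So $f-1$ does not change sign, and the integral shows that $f\le1$.

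Suppose that $m<n$. Take $r=1$ and any $z$ other than the $y_i$. By the independence of (4), we can choose $\lambda_i,\mu_i$ so that $D=0$ on $Q$. Integrating against $\nu$ gives $\sum\lambda_i+1=1-f(z)>0$, contrary to (5). Thus $m=n$.

*Comparison with equal spacing.* The $n$ gaps between the atoms have mean $d$, so some index $i$ satisfies
$$y_i-y_{i-1}\le d\le y_{i+1}-y_i .$$
Let $\sigma_0$ place mass $1/M$ at each point $y_i+jd$. Let $\nu_0$ be its translate by $\tau$, where $\sum_jH(\tau-jd)=M$. The functions $F_0=H*\sigma_0$ and $f_0=\check H*\nu_0$ are at most $1$. They equal $1$ on the supports of $\nu_0$ and $\sigma_0$ respectively and, by Lemma 2, nowhere else.

If both $\sigma\ne\sigma_0$ and $\nu\ne\nu_0$, then Lemmas 3 and 2, applied alternately, give
$$S(\sigma-\sigma_0)<N(f-f_0)\le S(\nu-\nu_0)\le N(F-F_0)\le S(\sigma-\sigma_0).$$
The first inequality is strict because of the common atom $y_i$. This is impossible, so $\sigma=\sigma_0$ or $\nu=\nu_0$. In either case $|\sigma|=n/M$.

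*Passage to $K$.* Choose finite exponential sums converging in distribution to $Z$, and add an independent copy of $(G+E_1+E_2)/l$ to the $l$th one. The resulting variables $Z_l$ still converge to $Z$, and the density $H_l$ of $Z_l+E$ is regular.

For any $\sigma$ as in the lemma, $\rho_\sigma$ is bounded and has finitely many jumps per period. Since $Z$ has no atoms, $\mathbb E\rho_\sigma(u_l-Z_l)\to\mathbb E\rho_\sigma(u-Z)$ whenever $u_l\to u$. By (2), $H_l*\sigma\to K*\sigma$ uniformly. The same holds for $\sum_j\Delta_{jd}$, so both sides of the inequality converge. ∎

## 3. Pólya Shapes: Upper Min-Mean

For an integer $q\ge1$, define
$$C_q(Y)=1+\min_{d>0}\frac{1+e^{qd}}{q}\,M(d).$$
The minimum exists because $M$ is lower semicontinuous and $M(d)\ge1/d$. Deterministic search is the case $q=1$.

**Theorem 5.** *Let $Y$ be a Pólya shape. For any $q$ paths, the average $\bar I$ of their functions $I_Y$ satisfies*
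$$\limsup_{X\to\infty}\bar I(X)\ \ge\ C_q(Y).$$
*If $d$ attains the minimum, then the $q$ coils with amplitudes $e^{(qk+i)d}$, $0\le i<q$, have $\bar I(X)\le C_q(Y)$ for every $X>0$.*

**Corollary 6.** *For the uniform shape, every path satisfies*
$$\limsup_{X\to\infty}I(X)\ge4.8131558458\ldots,\qquad \limsup_{X\to\infty}\frac1{X^2}\int_{-X}^X\delta(x)\,dx\ge5 .$$
*The coils with $\gamma=3.2232549401\ldots$ and $\gamma=3$, respectively, give equality.*

The second quantity is the mean travel divided by the mean distance.

**Proof of Theorem 5.** For the stated coils, the measures in (1) have average $q^{-1}(1+e^{qd})\sum_j\Delta_{jd}$. This proves the last assertion.

Now take any $q$ paths, and let $\sigma$ be the average of their measures in (1). Suppose that $\bar I(e^u)\le1+c$ for all $u\ge u_0$. Then $K*\sigma\le c$ on $[u_0,\infty)$. Choose $t_0\ge0$ with $K(t_0)>0$. Since $K(t_0+t)\ge K(t_0)e^{-t}$ for $t\ge0$, we have
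$$\rho_\sigma(u)\le B:=c/K(t_0)\qquad(u\ge u_0).$$

Fix $T\ge1$ and put $\alpha=u_0+T$. For large $\ell$, let $\sigma'$ be the restriction of $\sigma$ to the window $[\alpha,\alpha+\ell)$. Let $\tilde\sigma$ repeat $\sigma'$ with period $L=\ell+3T$.

The function $\rho_{\sigma'}$ vanishes up to $\alpha$, never exceeds $B$, and is at most $Be^{-s}$ at $\alpha+\ell+s$ for $s\ge 0$. Summing its translates gives
$$\rho_{\tilde\sigma}\le3B\ \text{ everywhere},\qquad \rho_{\tilde\sigma}\le\rho_{\sigma'}+2Be^{-T}\ \text{ on }[\alpha-2T,\alpha+L].$$
If $u$ lies in the period $[u_0,u_0+L]$ and $|Z|\le T$, then $u-Z$ lies in the last interval. By (2),
$$\max K*\tilde\sigma\ \le\ c+\varepsilon_T,\qquad \varepsilon_T=2Be^{-T}+3B\,\mathbb P(|Z|>T).$$

Let $n$ count the points $y_k$ of all $q$ paths in the window, with multiplicity, and put $d=L/n$. Then $n\to\infty$ as $\ell\to\infty$. For each path, the gaps $y_{k+1}-y_k$ that begin in the window add up to at least $L-O(1)$. This is because the first of them begins at a point independent of $\ell$, and the last ends beyond the window.

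The mean of all $n$ gaps is thus at least $qd-O(1/n)$. By convexity of the exponential,
$$\frac{|\tilde\sigma|}{n}\ \ge\ e^{-O(1/n)}\,\frac{1+e^{qd}}q .$$
Lemma 4 now yields $c+\varepsilon_T\ge e^{-O(1/n)}\,(C_q(Y)-1)$. Let $\ell\to\infty$ and then $T\to\infty$. ∎

**Proof of Corollary 6.** For the uniform shape, $K(t)=te^{-t}$ on $t\ge0$. With $\gamma=e^d$ and $0\le t\le d$,
$$\sum_{j\ge0}K(t+jd)=\frac{\gamma e^{-t}}{\gamma-1}\left(t+\frac d{\gamma-1}\right).$$
This is greatest at $t=1-d/(\gamma-1)$, which lies in $(0,d)$. Hence
$$M(d)=\frac{\gamma^{\gamma/(\gamma-1)}}{e(\gamma-1)},$$
and $C_1$ is the minimum evaluated numerically in [1].

The second quantity is $I_Y(X)$ for the density $|y|$ on $[-1,1]$. Here $|Y|=U^{1/2}$, so $Y$ is a Pólya shape, and $K(t)=2(e^{-t}-e^{-2t})$ on $t\ge0$. With $v=\gamma e^{-t}\in[1,\gamma]$, the periodic sum is
$$\frac{2v}{\gamma-1}-\frac{2v^2}{\gamma^2-1},$$
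which is greatest at $v=(\gamma+1)/2$. Therefore
$$1+(1+\gamma)M(d)=1+\frac{(\gamma+1)^2}{2(\gamma-1)}=5+\frac{(\gamma-3)^2}{2(\gamma-1)}.\qquad∎$$

We can now make the comparison left open in [1]. Let
$$\psi(d)=\frac{1+e^d}{d},$$
and let $d_0=1.2784\ldots$ be its minimizer. The Beck–Newman ratio is $1+\psi(d_0)=4.5911\ldots$. For the uniform shape, their mixed strategy beats the upper value of *every* deterministic path by more than $0.22$.

No equally weighted mixture of finitely many paths closes this gap. Indeed, the periodic sum for the uniform shape is nonconstant, so $M(d)>1/d$ and $C_q>1+\psi(d_0)$. On the other hand, taking $d=d_0/q$ in the bound $M(d)\le1/(1-e^{-d})$ shows that $C_q\to1+\psi(d_0)$ as $q\to\infty$.

## 4. Unimodal Shapes: Upper Min-Mean

A shape can be tuned to resonate with the coils whose growth rates are close to $d_0$. A path escapes the resonance by alternating between slightly faster and slightly slower growth.

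**Theorem 7.** *There is a shape $Y$, with a unimodal density of bounded support, for which some zigzag has $I_Y$ constant and strictly less than the upper value of every coil.*

**Proof of Theorem 7.** Let $n$ be a large integer and $\xi=10\pi/d_0$. Let $V$ have density
$$\frac{1+\cos\xi t}{2nd_0},\qquad |t|\le nd_0 .$$
Given $V$, let $Y$ be uniform on $[-e^V,e^V]$. The density of $Y$ is even and unimodal, with bounded support. Further,
$$\hat K(\zeta)=\int K(t)e^{-i\zeta t}dt=\frac{\varphi(\zeta)}{(1+i\zeta)^2},$$
where
$$\varphi(\zeta)=s(\zeta)+\tfrac12s(\zeta-\xi)+\tfrac12s(\zeta+\xi),\qquad s(\zeta)=\frac{\sin nd_0\zeta}{nd_0\zeta}.$$

*The zigzag.* Put $\eta=d_0/(5n)$. Let the gaps $y_{k+1}-y_k$ equal $d_0+\eta$ for $n$ steps, then $d_0-\eta$ for $n$ steps, and so on periodically in both directions. The measure $\sigma$ in (1) has period $2nd_0$. Among its Fourier frequencies $\pi j/(nd_0)$, the function $\varphi$ vanishes at all but $0$ and $\pm\xi$.

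Within a run of $n$ equal gaps, the weights are equal and $\xi y_k$ advances by $\pm2\pi/n$ modulo $2\pi$. The Fourier coefficients of $\sigma$ at $\pm\xi$ therefore vanish. So the continuous function $K*\sigma$ equals its mean, and
$$I_Y\equiv1+\frac{1+e^{d_0}\cosh\eta}{d_0}=1+\psi(d_0)+(1+o(1))\,\frac{d_0e^{d_0}}{50n^2}.\tag{6}$$

*The coils.* For $\gamma=e^d$, the function $J(u)=I_Y(e^u)-1$ has period $d$ and Fourier coefficients $\psi(d)\hat K(2\pi j/d)$. The function $\max J-J$ is nonnegative, so its mean is at least the modulus of each of its other coefficients. Thus
$$\max J\ \ge\ \psi(d)\left(1+|\hat K(2\pi j/d)|\right)\qquad(j\ne0).$$
Write $d_0/d=1+\theta$. We bound the excess $\max J-\psi(d_0)$ in three cases, uniformly in $\theta$.

1. Suppose $|\theta|\le1/(20n)$, and take $j=5$. The middle term of $\varphi$ is $\sin(10\pi n\theta)/(20\pi n\theta)\ge1/\pi$, and the other two are $O(1/n)$. The excess is at least a positive constant.

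2. Suppose $1/(20n)\le|\theta|\le1/(4n)$, and take $j=1$. Then
$$\varphi(2\pi/d)=\frac{\sin2\pi n\theta}{2\pi n}\left(\frac1{1+\theta}+\frac1{2(\theta-4)}+\frac1{2(\theta+6)}\right).$$
The sine has modulus at least $\sin(\pi/10)$, and the bracket tends to $23/24$. The excess is at least a positive constant times $1/n$.

3. Suppose $|\theta|\ge1/(4n)$. Then $|d-d_0|\ge d_0/(4n+1)$. The function $\psi$ is convex, and $\psi''(d_0)=e^{d_0}/d_0$. The excess is at least
$$\psi(d)-\psi(d_0)\ge(1+o(1))\,\frac{d_0e^{d_0}}{32n^2}.$$

For large $n$, all three bounds are greater than the excess in (6). ∎

## 5. Uniform Shape: Lower Min-Mean

We return to $I(X)$. No coil brings it below $4.0089\ldots$ at any scale [1].

**Theorem 8.** *Every path has $I(X)\ge3.93$ for every $X>0$. The zigzag whose successive amplitude ratios are $18,9,4,18,9,4,\dots$ has lower value at most $3.9382\ldots$. Hence the infimum of the lower value over all paths lies in $[3.93,\,3.9383]$.*

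**Proof of Theorem 8.** If the sequence in Lemma 1 has a first term, then $I\equiv\infty$. Otherwise, write the terms $x_k<X$ as $Xe^{-t_j}$, where $0<t_1\le t_2\le\cdots\to\infty$, and put $t_0=0$. The first term not listed is at least $X$. So (1), with $K(t)=te^{-t}$, gives
$$I(X)\ \ge\ 1+\sum_{j\ge1}\left(e^{-t_{j-1}}+e^{-t_j}\right)t_j ,\tag{7}$$
with equality when $X$ is an amplitude of a zigzag.

For the stated zigzag, take any amplitude $X$ that is four times its predecessor. Then $(t_1,t_2,t_3)=(\ln4,\ln36,\ln648)$ and $t_{j+3}=t_j+\ln648$. Summing (7),
$$I(X)=1+\frac{810\ln4+180\ln36+19\ln648}{647}+\frac{1009\ln648}{647^2}=3.93822\ldots.$$

For the lower bound, let $\omega(t)$ be the minimum of
$$\omega_1=2.93+0.381t,\quad \omega_2=3.057+0.254t,\quad \omega_3=3.1815+0.171t,\quad \omega_4=3.78 .$$
It is concave and nondecreasing, with corners at $1$, $1.5$ and $3.5$. We claim that
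$$\omega(t)\le d+e^{-d}\big(2(t+d)+\omega(t+d)\big)\qquad(t,d\ge0).\tag{8}$$
For fixed $d$, the right side is concave and nondecreasing in $t$. It therefore suffices to check $t=0,1,1.5,3.5$, with $\omega(t+d)$ replaced in turn by each piece $\omega_i$ that is used to the right of $t$.

The right side then becomes $g(d)=d+e^{-d}(A+Bd)$, where $A=2t+\omega_i(t)$ and $B=2+\omega_i'$. We have $g(0)=A\ge\omega(t)$ and $g(d)\to\infty$. The only interior local minimum of $g$ is at the larger root $d_*$ of $e^d=A-B+Bd$. The table lists $g(d_*)$, rounded down, with the approximate value of $d_*$ in parentheses.

| $t$ | $\omega(t)$ | $i=1$ | $i=2$ | $i=3$ | $i=4$ |
|---|---|---|---|---|---|
| 0 | 2.930 | 2.9420 (1.280) | 2.9313 (1.343) | 2.9340 (1.397) | 3.0092 (1.609) |
| 1 | 3.311 | | 3.3284 (2.033) | 3.3117 (2.025) | 3.3217 (2.069) |
| 1.5 | 3.438 | | | 3.4425 (2.203) | 3.4385 (2.222) |
| 3.5 | 3.780 | | | | 3.7860 (2.644) |

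Each listed minimum exceeds $\omega(t)$, which proves (8).

Put $\Omega(t)=e^{-t}(t+\omega(t))$. Taking $t=t_{j-1}$ and $d=t_j-t_{j-1}$ in (8) gives
$$\left(e^{-t_{j-1}}+e^{-t_j}\right)t_j\ \ge\ \Omega(t_{j-1})-\Omega(t_j).$$
Since $\Omega(t_j)\to0$, the sum in (7) is at least $\Omega(0)=2.93$. ∎
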